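# Metastability of Runge–Kutta Langevin Monte Carlo beyond Log-Concavity: The Sharp Exponent $dh^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Wang recently introduced a two-gradient Runge–Kutta sampler, RKLMC-2G. They bounded its distance to the target under a log-Sobolev inequality (LSI), for all step sizes $h$ below a dimension-free threshold. We show that, in contrast with the strongly log-concave case, this guarantee cannot be strengthened to dimension-free ergodicity of the chain. For small $h$ and fixed, sufficiently large smoothness and LSI constants, the worst-case mixing time $N$ of RKLMC-2G to its own invariant law in dimension $d$ satisfies
$$\log N\asymp dh^3+\log\big(h^{-1}\log 2d\big).$$
Once $dh^3\gtrsim\log(1/h)$, the lower bound $e^{cdh^3}$ holds for every explicit stochastic Runge–Kutta scheme with fixed coefficients and Gaussian noise, whatever its order. The hard potentials depend on $d$, $h$ and the scheme, and have dimension-free derivative bounds up to any prescribed order. One coordinate is nearly standard Gaussian under the target, but has two widely separated modes under the chain. For the two three-gradient examples of Yang and Wang, and for the scheme SRK-LD of Li et al., the lower bound rises to $e^{cdh^2}$ once $dh^2\gtrsim\log(1/h)$.

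## 1. Introduction

A standard way to sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to discretize the Langevin dynamics
$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{1}$$
The Euler scheme gives Langevin Monte Carlo (LMC). Li et al. (2019) analyzed a three-gradient Runge–Kutta scheme, SRK-LD, for strongly convex $U$. Yang and Wang (2026) found a scheme of the same strong order that uses two gradients, and removed convexity. Under dissipativity, Lipschitz bounds on three derivatives of $U$, an LSI and a moment condition on the initial law $\nu$, they proved that its kernel $Q$ satisfies
$$\mathcal W_2(\nu Q^n,\pi)\le Cd^{3/2}h^{3/2}+Cd^{1/2}e^{-cnh}. \tag{2}$$
Neither the constants nor the admissible range of $h$ depends on $d$.

Inequality (2) says that the chain quickly approaches a neighbourhood of $\pi$. It does not say that the chain forgets where it started, which matters when averages are taken along one trajectory. Under strong convexity this second property follows from contraction. For LMC with convex potentials, see Altschuler and Talwar (2023). Under an LSI, Vempala and Wibisono (2019) obtained fast convergence of LMC to its invariant law by assuming an LSI for that law. This leads to our first question.

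**(Q1).** *Under the assumptions behind (2), does RKLMC-2G reach its own equilibrium at a dimension-free rate? If not, how slow can it be?*

We show that it can be exponentially slow, and we determine the exponent. Since the diffusion itself mixes quickly, the cause is discretization, and one may hope that a more accurate scheme avoids it.

**(Q2).** *Can more stages, higher order or more smoothness improve the exponent?*

For explicit Runge–Kutta schemes they cannot.

The closest work is that of Chen et al. (2026). Building on the analysis of LMC by Pedrotti and Whalley (2026), they proved that Heun's method has sharp Wasserstein bias $d^{1/2}h^{3/2}$ for well-conditioned strongly convex potentials, with no bounds imposed on third derivatives. In that setting the chain is contractive. Our upper bound needs an estimate of the same order without contraction. Like theirs, it uses reversibility and spectral calculus to control a quadrature error. Our lower bound also starts from oscillatory perturbations of a Gaussian, but must keep their higher derivatives bounded.

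Two other slow-mixing results are related. Bou-Rabee (2026) obtained metastability of kinetic Langevin splittings from attracting deterministic cycles. Cao et al. (2026) trapped the diffusion by corrupting its score on a set of very small target mass. We also use such a set, but our gradients are exact, and the discretization error itself keeps the chain there.

**Contributions.**

- For every explicit scheme, small $h$ and $dh^3\gtrsim\log(1/h)$, we construct a potential that satisfies all the assumptions of Yang and Wang and has mixing time at least $e^{cdh^3}$.
- For RKLMC-2G and small $h$, we prove the upper bound $Ch^{-1}\log(2d)\,e^{Cdh^3}$, assuming only a bounded Hessian and an LSI.
- For three published three-gradient schemes we prove the larger lower bound $e^{cdh^2}$, for small $h$ and $dh^2\gtrsim\log(1/h)$. At $h=d^{-1/3}$ and large $d$, they can need $\exp(cd^{1/3})$ steps, while RKLMC-2G needs $O(d^{1/3}\log d)$.

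Section 2 states the results, Section 3 outlines the analysis, and Section 4 concludes. The appendices contain the proofs.

## 2. Main Results

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear form, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The semigroup of (1) is $P_t$, the mean of $\pi$ is $\bar x$, and $g=\nabla U$. The relative Fisher information is $I(\mu)=\int|\nabla\log(\mathrm d\mu/\mathrm d\pi)|^2\,\mathrm d\mu$. Total variation takes values in $[0,1]$. All initial laws have finite second moment. Positive constants $c,C$ may change from line to line and never depend on $d$ or $h$.

### 2.2 Runge–Kutta LMC Algorithms

An *explicit scheme* with $r$ stages maps $Y_n$ to $Y_{n+1}=\Phi_{r+1}$, where
$$\Phi_i=Y_n-h\sum_{j<i}a_{ij}\nabla U(\Phi_j)+\sqrt{2h}\,\zeta_i,\qquad 1\le i\le r+1. \tag{3}$$
The weights $w_j=a_{r+1,j}$ are real and sum to one. In each coordinate and at each step, $(\zeta_1,\dots,\zeta_{r+1})$ is an independent copy of a fixed centered Gaussian vector with $\operatorname{Var}\zeta_{r+1}=1$. Variances of noise vectors always refer to one coordinate. The coefficients do not depend on $d$, $h$ or $U$.

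This class contains LMC, Heun's method, SRK-LD and the whole family of Yang and Wang. By *the RKLMC-3G schemes* we mean the two three-gradient examples in their Section 2.2.

Their scheme RKLMC-2G can be written as
$$
\begin{aligned}
\Phi&=Y_n-\tfrac{3h}4g(Y_n)+\sqrt2\,W_{3h/4},\\
Y_{n+1}&=Y_n-\tfrac h3g(Y_n)-\tfrac{2h}3g(\Phi)+\sqrt2\,W_h,
\end{aligned}\tag{4}
$$
with a fresh Brownian motion at each step. The original definition has $\frac3{2h}\int_0^hW_t\,\mathrm dt$ in place of $W_{3h/4}$. Both have variance $3h/4$ and covariance $3h/4$ with $W_h$, so the kernels coincide.

When the kernel $Q$ has a unique invariant law $\pi_h$, its mixing time is
$$N_{\rm mix}=\min\Big\{n:\ \|\nu Q^n-\pi_h\|_{\rm TV}\le\tfrac14\ \text{ whenever }\int|x-\bar x|^2\,\mathrm d\nu\le16d\Big\}.$$
This measures convergence to $\pi_h$. Yang and Wang use the same term for the time needed to come close to $\pi$.

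### 2.3 Main Results

The upper bound needs only the following assumption.

**Assumption 2.1.** The potential is $C^2$, $\|\nabla^2U\|\le L$, and $\operatorname{Ent}_\pi(f^2)\le\rho\,\pi(|\nabla f|^2)$ for all $f\in C_b^1$.

The lower bounds hold in a much smaller class. For $k\ge4$, let $\mathcal S_d^k$ consist of the smooth potentials that satisfy the LSI with $\rho=100$ and
$$|\nabla U(x)-x|\le\sqrt d,\qquad\|\nabla^lU(x)\|\le L_k\quad(2\le l\le k,\ x\in\mathbb R^d).$$
Here $L_k\ge1$ depends only on $k$ and is fixed in Appendix D. These potentials satisfy $\langle x,\nabla U(x)\rangle\ge(|x|^2-d)/2$. They therefore meet all the assumptions of Yang and Wang with dimension-free constants.

**Theorem 2.2 (Metastability of every explicit scheme).** Fix an explicit scheme and $k\ge4$. There are $c,C,h_0>0$, depending only on these, with the following property. Put $\Theta=dh^3$. If $h\le h_0$ and $\Theta\ge C\log(1/h)$, then there is $U\in\mathcal S^k_d$ such that:

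1. The law of $x_1$ under $\pi$ is within $e^{-c\Theta}$ of $N(0,1)$ in total variation.
2. The invariant law $\pi_h$ is unique and symmetric in $x_1$, and $\pi_h(|x_1|<c\sqrt\Theta)\le e^{-c\Theta}$. Its Poincaré constant is at least $e^{c\Theta}$.
3. $N_{\rm mix}\ge e^{c\Theta}$.

**Theorem 2.3 (Upper bound for RKLMC-2G).** Under Assumption 2.1 there are $C,h_0>0$, depending only on $L$ and $\rho$, such that for all $d\ge1$ and $h\le h_0$, RKLMC-2G has a unique invariant law and
$$N_{\rm mix}\le Ch^{-1}\log(2d)\,e^{Cdh^3}.$$

**Theorem 2.4 (Three-gradient schemes).** For SRK-LD and for both RKLMC-3G schemes, Theorem 2.2 holds with $\Theta=dh^2$.

**Corollary 2.5 (Sharp exponent).** Fix $k\ge4$. For RKLMC-2G, all $d\ge1$ and all $h\le h_0(k)$,
$$\log\sup_{U\in\mathcal S_d^k}N_{\rm mix}\asymp dh^3+\log\frac{\log 2d}{h},$$
with constants depending only on $k$. The same holds for the supremum over Assumption 2.1 when $L\ge L_4$ and $\rho\ge100$, with constants and $h_0$ depending on $L,\rho$.

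Thus, for small $h$ with $1/h$ at most polynomial in $d$, the worst-case mixing time is polynomial in $d$ exactly when $h=O((\log d/d)^{1/3})$. Table 1 summarizes the bounds.

*Table 1. Worst-case mixing times for small $h$. Each lower bound requires its exponent to exceed a constant multiple of $\log(1/h)$.*

| Scheme | Target | Mixing time |
|---|---|---|
| RKLMC-2G | strongly log-concave | $\le Ch^{-1}\log 2d$ |
| RKLMC-2G | LSI | $\le Ch^{-1}\log(2d)\,e^{Cdh^3}$ |
| Every explicit scheme | LSI | $\ge e^{cdh^3}$ |
| SRK-LD, RKLMC-3G | LSI | $\ge e^{cdh^2}$ |

## 3. Overview of the Analysis

The exponent is the square of a distance. If any two copies of the chain come within distance $D$ in law, they can be coupled with probability about $e^{-CD^2}$. Conversely, suppose the chain evaluates its gradients at distance $D$ from the typical set of $\pi$. Then a barrier of height $cD^2$ can be placed there without harming the LSI. Parts 1 and 2 carry out the first argument, and Parts 3 and 4 the second.

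**Part 1: Approach to the Target.** We first lower the power of $d$ in (2).

**Proposition 3.1.** Under Assumption 2.1 there are $c,C,h_0>0$, depending only on $L,\rho$, such that for $h\le h_0$ and all $\nu,n$, RKLMC-2G satisfies
$$\mathcal W_2(\nu Q^n,\pi)\le Cd^{1/2}h^{3/2}+Ce^{-cnh}\,\mathcal W_2(\nu,\pi).$$

**Part 2: Overlap of Two Chains.** In (4), the increment $W_h-W_{3h/4}$ arrives after both gradients have been evaluated. This permits a change of measure whose cost does not depend on $d$.

**Proposition 3.2.** Let $\|\nabla^2U\|\le L$, $h\le1$ and $\ell=\lceil1/h\rceil$. Then RKLMC-2G satisfies
$$\mathrm{KL}(\nu Q^\ell\,|\,\nu'Q^\ell)\le C(L)\,\mathcal W_2^2(\nu,\nu').$$

A Harris-type argument then gives Theorem 2.3. If $U$ is strongly convex and $h$ is small, two copies of (4) with the same noise contract by a factor $1-ch$ per step. Proposition 3.2 and Pinsker's inequality then give the first row of Table 1.

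**Part 3: Detecting the Stages.** For every scheme we find a target on which smooth functions distinguish each stage from a true sample. Put $\kappa_0=(2\sum_j|w_j|)^{-1}\le\frac12$.

**Proposition 3.3.** Fix an explicit scheme and $k\ge4$. There are $z\in(0,1)$, $\kappa\in(0,\kappa_0]$ and $c,h_0>0$ with the following property. For $h\le h_0$ and $m=\lfloor z/h\rfloor$, there are smooth $V,f_1,\dots,f_r:\mathbb R^m\to\mathbb R$ with $\|\nabla^lV\|\le1$ and $\|\nabla^lf_i\|\le2$ for $0\le l\le k$, such that
$$|\mu_i(f_i)-\pi_*(f_i)|\ge ch,\qquad1\le i\le r.$$
Here $\pi_*$ is the target with potential $|y|^2/2+\kappa V(y)$, and $\mu_i$ is the law of $\Phi_i$ in the stationary chain for this potential.

Taking about $d/m\asymp dh$ independent blocks turns this gap into a distance $D\asymp h\sqrt{dh}$.

**Part 4: Hiding a Double Well.** We then add one coordinate, whose potential becomes a double well only where a switch $\chi$ is on.

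**Proposition 3.4.** Fix an explicit scheme and $k\ge4$, and let $1\le D\le\sqrt d$. Let $U_0(y)=|y|^2/2+F_0(y)$ and $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, and let $\pi_0\propto e^{-U_0}$. Assume the following, with constants depending only on the scheme and $k$.

- **(H1)** $|\nabla F_0|\le\kappa_0\sqrt d$, and $\|\nabla^lF_0\|\le\kappa_0$ for $2\le l\le k$.
- **(H2)** $|\nabla\chi|\le C/D$, $\|\nabla^l\chi\|\le C/D^2$ for $2\le l\le k$, and $\pi_0(\chi\ne0)\le Ce^{-cD^2}$.
- **(H3)** There is $\mathcal I\subset\{1,\dots,r\}$ with $\sum_{i\in\mathcal I}w_i\ge\frac34$ for which the following event has probability at least $1-Ce^{-cD^2}$ in one step of the stationary chain for $U_0$: for every $i\le r$, $\chi$ equals $\mathbf 1_{i\in\mathcal I}$ on the ball $B(\Phi_i,cD)$.

If $h$ is small enough and $D^2\ge C_0\log(1/h)$ with $C_0$ large enough, then some $U\in\mathcal S_d^k$ satisfies conclusions 1–3 of Theorem 2.2 with $\Theta=D^2$.

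## 4. Conclusion and Future Work

Beyond log-concavity, a Runge–Kutta chain with a small, dimension-free step size can have modes that its target lacks. The worst-case exponent is $dh^3$ for RKLMC-2G, and no explicit scheme has a smaller one. We have not optimized the dependence on $L$ and $\rho$, and we do not prove an upper bound matching Theorem 2.4. Randomized nodes, implicit stages and Metropolis corrections fall outside (3), and our lower bound does not address them.

## Appendix A. Proof of Proposition 3.1

### A.1 Preliminaries

We may assume that $U$ is smooth, with bounded derivatives of every order at least two. Indeed, convolution with a symmetric mollifier of radius $\delta$ preserves the Hessian bound, changes $U$ by at most $L\delta^2$, and changes $g$ by at most $L\delta$. For small $\delta$ the LSI constant is at most $2\rho$, by the Holley–Stroock lemma. For fixed $h$ and $n$, the conclusion passes to the limit $\delta\to0$.

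We use standard consequences of $\|\nabla^2U\|\le L$ and the LSI (see Bakry et al., 2014). Two solutions of (1) with the same noise separate by a factor of at most $e^{Lt}$. For $t>0$ in a bounded interval,
$$\mathrm{KL}(\delta_xP_t\,|\,\delta_yP_t)\le C|x-y|^2/t,\qquad I(\mu P_t)\le CI(\mu). \tag{5}$$
The LSI and Talagrand's inequality read
$$\mathcal W_2^2(\mu,\pi)\le\rho\,\mathrm{KL}(\mu\,|\,\pi)\le\tfrac{\rho^2}4I(\mu). \tag{6}$$
Along the flow, entropy dissipates at rate $I$ and the Wasserstein speed is at most $\sqrt I$. Hence (5) gives, on bounded time intervals,
$$I(\nu P_t)\le C\,\mathcal W_2^2(\nu,\pi)/t^2,\qquad\mathcal W_2(\mu P_t,\mu)\le Ct\sqrt{I(\mu)}. \tag{7}$$
Finally, (5), (6) and exponential decay of entropy give, for all $t\ge0$,
$$\mathcal W_2(\nu P_t,\pi)\le Ce^{-ct}\,\mathcal W_2(\nu,\pi). \tag{8}$$

Put $\varepsilon=d^{1/2}h^{3/2}$. Fix $\tau\in(0,1]$, to be chosen later, and let $h\le\tau^3$. No constant below depends on $\tau$. Define
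$$\mathcal K(\nu)=\inf_\mu\Big\{\mathcal W_2(\nu,\mu)+\sqrt{\tau I(\mu)}\Big\},$$
where $\mu$ ranges over laws with a smooth positive density and finite second moment. By (6), $h\,\mathcal W_2(\nu,\pi)\le C\mathcal K(\nu)$.

### A.2 Decay of a One-Step Error

Let $X$ solve (1) with $X_0\sim\nu$. Let $X_h+A$ be the output of (4) from $X_0$, with the same Brownian motion. For a path $\omega$ on $[0,h]$, put
$$\mathsf E(\omega)=\int_0^hg(\omega_t)\,\mathrm dt-\tfrac h3g(\omega_0)-\tfrac{2h}3g(\omega_{3h/4}).$$
This functional is $2Lh$-Lipschitz in the supremum norm. Subtracting (1) from (4) gives
$$A=\mathsf E(X)+\tfrac{2h}3\big(g(X_{3h/4})-g(\Phi)\big),\qquad\Phi-X_{3h/4}=\int_0^{3h/4}\big(g(X_t)-g(X_0)\big)\mathrm dt.$$
Since $\pi(|g|^2)=\pi(\Delta U)\le Ld$, we have $\|X_t-X_0\|_2\le C(\sqrt{dh}+h\,\mathcal W_2(\nu,\pi))$ for $t\le h$. Therefore
$$\|A\|_2\le C\big(\varepsilon+h\mathcal K(\nu)\big),\qquad\|A-\mathsf E(X)\|_2\le Ch\big(\varepsilon+h\mathcal K(\nu)\big). \tag{9}$$

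For $\theta\in[0,1]$, let $Z_s$ solve (1) from $Z_0=X_h+\theta A$ with fresh noise. Put $a(s)=\|\mathbb E[A\mid Z_s]\|_2$. If $t\le s$ and $B$ is determined by the randomness up to time $t$, the Markov property gives
$$\mathbb E[B\mid Z_s]=\mathbb E\big[\mathbb E[B\mid Z_t]\mid Z_s\big]. \tag{10}$$
In particular, $a$ is nonincreasing.

**Lemma A.1.** For all $s\ge0$ and $\theta\in[0,1]$,
$$a(s)\le C\varepsilon(1+s/h)^{-3/2}+Ch\big(\varepsilon+\mathcal K(\nu)\big).$$

*Proof.* For $s<h$, use (9). The case $s>\tau$ follows from the case $s=\tau$, because $a$ is nonincreasing and $(h/\tau)^{3/2}\le h$. So let $h\le s\le\tau$. Fix an admissible $\mu$ with $I(\mu)<\infty$, and put
$$M=\varepsilon+\mathcal W_2(\nu,\mu)+\sqrt{\tau I(\mu)}.$$

*Step 1: comparison with a stationary path.* Couple $X_0'\sim\mu$ optimally with $X_0$, and let $X'$ solve (1) on $[0,h]$ with the noise of $X$. By (9),
$$\|A-\mathsf E(X')\|_2\le ChM,\qquad\|Z_0-X'_h\|_2\le CM. \tag{11}$$
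Let $\Gamma$ be the law of $(X'_{[0,h]},Z_s)$. Let $\bar\Gamma$ be the law of $(\bar X_{[0,h]},\bar X_{h+s})$ for a stationary solution $\bar X$. The chain rule and convexity of relative entropy, followed by (5) and (6), give
$$\mathrm{KL}(\Gamma\,|\,\bar\Gamma)\le\mathrm{KL}(\mu\,|\,\pi)+\mathbb E\,\mathrm{KL}(\delta_{Z_0}P_s\,|\,\delta_{X'_h}P_s)\le CM^2/s. \tag{12}$$

*Step 2: conditioning on the endpoint.* Given $\bar X_{h+s}=x$, the reversed stationary path is a solution of (1) from $x$. The conditional mean of $\mathsf E$ under $\bar\Gamma$ is therefore $v(x)$, where
$$v=\int_0^hP_{s+t}g\,\mathrm dt-\tfrac h3P_{s+h}g-\tfrac{2h}3P_{s+h/4}g.$$
On $[0,2s]$, the solution map of (1) is $C\sqrt s$-Lipschitz from the Cameron–Martin norm to the supremum norm. By Gaussian concentration, every unit projection of $\mathsf E$ is conditionally sub-Gaussian under $\bar\Gamma$, with variance proxy $Ch^2s$. The variational formula for entropy gives
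$$\big|\mathbb E[\mathsf E(X')\mid Z_s=x]-v(x)\big|^2\le Ch^2s\,\mathrm{KL}\big(\Gamma(\cdot\mid x)\,\big|\,\bar\Gamma(\cdot\mid x)\big).$$
Integrating in $x$ and using the chain rule, (11) and (12), we obtain $a(s)\le\|v(Z_s)\|_2+ChM$.

The function $v$ is $Ch$-Lipschitz. By (7) and (11), the law of $Z_s$ is within $CM$ of $\mu$ in $\mathcal W_2$. Hence
$$a(s)\le\|v\|_{L^2(\mu)}+ChM. \tag{13}$$

*Step 3: spectral calculus for $\mu$.* Let $\mathcal A\ge0$ be the self-adjoint operator on $L^2(\mu)$ associated with the form $\mu(|\nabla f|^2)$. It acts componentwise on vector fields. Put $b=\nabla\log(\mathrm d\mu/\mathrm d\pi)\in L^2(\mu)$ and $u_t=P_tg$.

For $t\le2$ we have $\|\nabla u_t\|\le C$, and $u_t$ has bounded second derivatives. Integration by parts shows that $u_t$ lies in the domain of $\mathcal A$, with $-\mathcal Au_t=\Delta u_t+(\nabla u_t)(b-g)$. The Kolmogorov equation thus reads $\partial_tu_t=-\mathcal Au_t-(\nabla u_t)b$ in $L^2(\mu)$. Duhamel's formula gives
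$$\|P_tg-e^{-t\mathcal A}g\|_{L^2(\mu)}\le Ct\sqrt{I(\mu)}.$$
It follows that $v$ is within $ChM$ of $he^{-s\mathcal A}q(h\mathcal A)g$ in $L^2(\mu)$, where
$$q(z)=\int_0^1e^{-tz}\,\mathrm dt-\tfrac13e^{-z}-\tfrac23e^{-z/4}.$$
Since $q(0)=q'(0)=0$ and $|q''|\le1$ on $[0,\infty)$, we have $|q(z)|\le z^2$. Also $\|\mathcal A^{1/2}g\|_{L^2(\mu)}\le L\sqrt d$. By the spectral theorem,
$$\|he^{-s\mathcal A}q(h\mathcal A)g\|_{L^2(\mu)}\le L\sqrt d\,h^3\sup_{\lambda\ge0}\lambda^{3/2}e^{-s\lambda}\le C\varepsilon(h/s)^{3/2}.$$
Insert this in (13) and take the infimum over $\mu$. ∎

### A.3 Accumulation of the Errors

By (8), choose $T\ge1$ such that $\mathcal W_2(\nu P_t,\pi)\le\frac14\mathcal W_2(\nu,\pi)$ for all $t\ge T$. Constants may now depend on $T$.

Let $J_s$ be the Jacobian of the flow $Z_0\mapsto Z_s$, so that $\partial_\theta Z_s=J_sA$. As $\theta$ runs from $0$ to $1$, the law of $Z_s$ moves from $\nu P_{h+s}$ to $\nu QP_s$. It solves the continuity equation with velocity $\mathbb E[J_sA\mid Z_s=\cdot\,]$. The distance between the endpoints is at most the integrated $L^2$ norm of this velocity (Ambrosio et al., 2008, Theorem 8.3.1):
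$$\mathcal W_2(\nu QP_s,\nu P_{h+s})\le\int_0^1\tilde a(s)\,\mathrm d\theta,\qquad\tilde a(s)=\|\mathbb E[J_sA\mid Z_s]\|_2.$$
The identity $J_sA=A-\int_0^s\nabla^2U(Z_t)J_tA\,\mathrm dt$ and (10) give $\tilde a(s)\le a(s)+L\int_0^s\tilde a$. By Gronwall's inequality, $\tilde a(s)\le a(s)+Le^{Ls}\int_0^sa$. For $s\le T+1$, Lemma A.1 therefore yields
$$\mathcal W_2(\nu QP_s,\nu P_{h+s})\le C\varepsilon(1+s/h)^{-3/2}+Ch\big(\varepsilon+\mathcal K(\nu)\big). \tag{14}$$

Put $e_j=\mathcal W_2(\nu Q^j,\nu P_{jh})$ and $D_0=\mathcal W_2(\nu,\pi)$. Take $\mu=\pi$ or $\mu=\nu P_{jh}$ in the definition of $\mathcal K$. By (7) and (8), for $jh\le T+1$,
$$\mathcal K(\nu Q^j)\le e_j+CD_0\min\{1,\sqrt\tau/(jh)\}.$$
Apply (14) to $\nu Q^j$ with $s=(n-1-j)h$, and sum over $j<n$. Since $\min\{1,t\}\le\sqrt t$, we get, for $nh\le T+1$,
$$e_n\le C\varepsilon+C\tau^{1/4}D_0+Ch\sum_{j<n}e_j.$$
The discrete Gronwall inequality gives $e_n\le C(\varepsilon+\tau^{1/4}D_0)$. Choose $\tau$ so that $C\tau^{1/4}\le\frac14$, and set $h_0=\tau^3$. With $n_1=\lceil T/h\rceil$,
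$$\mathcal W_2(\nu Q^{n_1},\pi)\le\tfrac12D_0+C\varepsilon,\qquad\mathcal W_2(\nu Q^n,\pi)\le C(D_0+\varepsilon)\quad(n\le n_1).$$
Iterating over blocks of $n_1$ steps, as Yang and Wang do, proves the proposition. ∎

## Appendix B. Proof of Proposition 3.2

We use a discrete form of coupling by change of measure (Arnaudon et al., 2006). By joint convexity of relative entropy, it suffices to treat $\nu=\delta_x$ and $\nu'=\delta_y$.

Let $(Y_n,\Phi^n)$ be the chain from $x$. Let $B_n$ and $B_n'$ be its Brownian increments over the first three quarters and the last quarter of step $n$. Put $u_n=(1-n/\ell)(y-x)$ and $G_n(\cdot)=g(\cdot+u_n)-g(\cdot)$. Then $(Y_n+u_n,\Phi^n+u_n)$ solves (4) from $y$ with increments $B_n+\alpha_n$ and $B_n'+\alpha_n'$, where
$$\sqrt2\,\alpha_n=\tfrac{3h}4G_n(Y_n),\qquad\sqrt2\,\alpha_n'=u_{n+1}-u_n-\tfrac{5h}{12}G_n(Y_n)+\tfrac{2h}3G_n(\Phi^n).$$
Each shift is determined by earlier increments and has norm at most $Ch|x-y|$. By the chain rule, the shifted sequence of increments has relative entropy at most $C\ell h|x-y|^2$ with respect to the unshifted one. Since $u_\ell=0$ and $\ell h\le2$, data processing finishes the proof. ∎

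## Appendix C. Proof of Proposition 3.3

In Appendices C and D, constants depend only on the scheme and $k$, and $h$ is small.

### C.1 Perturbations of a Gaussian Target

Let $U=|y|^2/2+F$, with $|\nabla F|\le M$ and $\|\nabla^2F\|\le C$. Solving the triangular linear part of (3) from $Y_n=y$ gives
$$\Phi_i=\Phi_i^0-h\sum_{j<i}\tilde a_{ij}\nabla F(\Phi_j),\qquad\Phi_i^0=p_iy+\xi_i. \tag{15}$$
Here $\tilde a_{ij}=a_{ij}+O(h)$ and $p_i=1-h\sum_ja_{ij}+O(h^2)$. Also $\xi_i=\sqrt{2h}\,(\zeta_i+\sum_{j<i}O(h)\zeta_j)$, with deterministic coefficients.

Write $\sigma_i^2=\operatorname{Var}\xi_i$, $p=p_{r+1}=1-h+O(h^2)$ and $\sigma^2=\sigma_{r+1}^2=2h+O(h^2)$. When $F=0$, the invariant law $\gamma_h$ is centered Gaussian with variance $\sigma^2/(1-p^2)=1+O(h)$.

Start the chains with and without $F$ at the same point and give them the same noise. By (15), they stay within distance
$$\Big(\sum_j|w_j|+O(h)\Big)M. \tag{16}$$
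Krylov–Bogolyubov averaging of their joint law produces an invariant law for $U$, coupled to $\gamma_h$ at distance at most (16).

This invariant law is unique. To see this, write each $\zeta_i$ as a multiple of $\zeta_{r+1}$ plus a part independent of $\zeta_{r+1}$, and condition on these parts. The map $\zeta_{r+1}\mapsto\Phi_{r+1}/\sqrt{2h}$ is then the identity plus a $C^1$ map with Lipschitz constant $O(h)$, so it is a diffeomorphism. Hence the kernel has an everywhere positive density.

### C.2 An Oscillating Function with Bounded Derivatives

Let $G$ be the smooth centered Gaussian field on $\mathbb R^m$ with covariance $e^{-|x-y|^2/2}$. Its derivatives have operator norm $O(\sqrt m)$ on most unit balls. We remove the exceptional balls by sorting them into sparse families at increasing scales, an idea due to Gács (2001).

**Lemma C.1.** There is $A=A(k)$ such that, for every $m$, some random smooth function $V$, determined by $G$, satisfies $\|\nabla^lV\|\le1$ on $\mathbb R^m$ for $0\le l\le k$, and
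$$\mathbb P\big(V=G/(A\sqrt m)\text{ on }B(x,1)\big)\ge1-e^{-m}\quad\text{for every }x.$$

*Proof.* Consider the variables $\nabla^lG(x)[u_1,\dots,u_l]$ with $l\le k$ and $|u_i|\le1$. Differentiating the covariance shows that two of them, at $x$ and $y$, have covariance at most $Ce^{-|x-y|^2/4}$ in absolute value. They are also $C$-Lipschitz in $L^2$ as functions of $(x,u_1,\dots,u_l)$. Put
$$M_x=\sup_{B(x,1)}\max_{0\le l\le k}\|\nabla^lG\|.$$
Dudley's entropy bound, on a product of at most $k+1$ unit balls, gives $\mathbb EM_x\le C\sqrt m$.

Let $\Lambda$ be a maximal $1$-separated subset of $\mathbb R^m$. A ball of radius $t$ contains at most $(2t+1)^m$ of its points. With $t_j=100^j$ and a large constant $A_0$, define
$$\Lambda_0=\{x\in\Lambda:M_x>A_0\sqrt m\},$$
$$\Lambda_{j+1}=\{x\in\Lambda_j:\ t_j\le|x-x'|\le10t_j\text{ for some }x'\in\Lambda_j\}.$$

Unfolding this definition attaches to each $x\in\Lambda_j$ a binary tree with $2^j$ leaves in $\Lambda_0$. The leaves lie within $10\sum_{i<j}t_i\le t_j/9$ of $x$. Two leaves that split at scale $t_i$ are therefore at least $7t_i/9$ apart. Each leaf splits from $2^i$ others at that scale.

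The number $N_j$ of geometrically possible trees with a given root satisfies $N_0=1$ and $N_{j+1}\le(21t_j)^mN_j^2$. Hence $N_j\le e^{Cm2^j}$. For a fixed possible tree, the sum of $M_y$ over its leaves has mean at most $C2^j\sqrt m$. It is a supremum of centered Gaussian variables with variance at most
$$C2^j\Big(1+\sum_i2^ie^{-ct_i^2}\Big)\le C2^j.$$
Gaussian concentration and a union bound give
$$\mathbb P(x\in\Lambda_j)\le e^{-Bm2^j},$$
where $B$ can be made arbitrarily large by increasing $A_0$. In particular, $\bigcap_j\Lambda_j$ is almost surely empty.

Choose greedily, in a fixed order, a maximal $t_j$-separated subset $\Sigma_j$ of $\Lambda_j\setminus\Lambda_{j+1}$. By the definition of $\Lambda_{j+1}$, its points are more than $10t_j$ apart. Let $\psi$ be a smooth radial cutoff with a fixed profile, equal to $1$ on $B(0,2)$ and to $0$ outside $B(0,3)$. Put
$$\eta_j=1-\sum_{y\in\Sigma_j}\psi\big((\cdot-y)/t_j\big),\qquad\eta=\prod_{j\ge0}\eta_j.$$
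For large $B$ and every $x$,
$$\sum_j\mathbb P\big(\eta_j\not\equiv1\text{ on }B(x,1)\big)\le\sum_j(9t_j)^me^{-Bm2^j}\le e^{-m}.$$
By the Borel–Cantelli lemma, the product is almost surely locally finite.

The bumps in $\eta_j$ have disjoint supports, so $0\le\eta_j\le1$ and $\|\nabla^l\eta_j\|\le C/t_j$ for $1\le l\le k$. These bounds are summable, and the Leibniz rule gives $\|\nabla^l\eta\|\le C$.

Suppose that $\|\nabla^lG(x)\|>A_0\sqrt m$ for some $l\le k$. Then $x$ is within distance $1$ of a point of some $\Lambda_j\setminus\Lambda_{j+1}$. So it is at distance less than $2t_j$ from $\Sigma_j$, and $\eta$ vanishes near $x$. Hence $V=\eta G/(A\sqrt m)$ has the required properties for $A=CA_0$. ∎

We need three limits as $m\to\infty$. Let $(X,X')$ be centered Gaussian, independent of $G$, with i.i.d. coordinate pairs, and suppose $\mathbb E|X-X'|^2\to2t$. Then, in probability,
$$\mathbb E[\nabla V(X)\cdot\nabla V(X')\mid G]\to A^{-2}e^{-t}. \tag{17}$$
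If the coordinates of $X$ and $X'$ also have variance at least $\frac12$, then
$$m\,\mathbb E[V(X)V(X')\mid G]\to A^{-2}e^{-t},\qquad m\,\mathbb E[V(X)\mid G]\to0. \tag{18}$$

To prove these, replace $V$ by $G/(A\sqrt m)$. By Lemma C.1 and Hölder's inequality, the error is exponentially small in $L^1$. Note also that $|X-X'|^2\to2t$ in probability.

For (17), fix $x,x'$ and choose the first coordinate axis along $x-x'$. The pairs $(\partial_lG(x),\partial_lG(x'))$ are independent over $l$. They have unit variances, and covariance $e^{-|x-x'|^2/2}$ for $l\ge2$. Hence $m^{-1}\nabla G(x)\cdot\nabla G(x')$ is within $Cm^{-1/2}$ of $e^{-|x-x'|^2/2}$ in $L^2$, uniformly in $x,x'$.

For (18), the variables $\mathbb E[G(X)G(X')\mid G]$ and $\mathbb E[G(X)\mid G]$ have means $e^{-t}+o(1)$ and $0$. By Isserlis' formula, their variances are at most $2\sup_y\mathbb Ee^{-|X-y|^2/2}\le2(3/2)^{-m/2}$.

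### C.3 The Bias of Each Stage

Let $z\in(0,1)$, $m=\lfloor z/h\rfloor$ and $F=\kappa V$. Let $\mu$ be the invariant law of the chain and $\gamma=N(0,I_m)$. For a step from $y$, write
$$Q_i\varphi(y)=\mathbb E\varphi(\Phi_i),\qquad T_i\varphi(y)=\mathbb E\varphi(\Phi_i^0),\qquad T=T_{r+1}.$$
These expectations are over the noise of the scheme, with $G$ fixed.

Let $T_i'\varphi(y)=\mathbb E\varphi(py+\xi')$, where $\xi'$ is centered Gaussian with variance
$$p_i^2\sigma^2+(1-p^2)\sigma_i^2=2h+O(h^2).$$
Comparing variances gives $T_iT_i'=TT_i$. Set $f_i=T_i'V-V$. Since $0<p<1$, it satisfies the required derivative bounds. Using $T_if_i=(T-\mathrm{Id})T_iV$ and $\mu Q=\mu$, we obtain the exact identity
$$\mu_i(f_i)=\mu\big((Q_i-T_i)f_i\big)-\mu\big((Q-T)T_iV\big). \tag{19}$$

If the first two derivatives of $\varphi$ are bounded by $C$, then (15) and Taylor's formula give, uniformly in $y$,
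$$(Q_i-T_i)\varphi(y)=-\kappa h\sum_{j<i}a_{ij}\,\mathbb E\big[\nabla\varphi(\Phi_i^0)\cdot\nabla V(\Phi_j^0)\big]+O(h^2).$$
Each expectation on the right is $C$-Lipschitz in $y$. By (16), $\mathcal W_1(\mu,\gamma)\le C\kappa+Ch\sqrt m$. We may therefore replace $\mu$ by $\gamma$ in (19), at a cost of $O(\kappa^2h)+o(h)$.

Now let $h\to0$ and apply (17). With $\tau_{ij}=\operatorname{Var}(\zeta_i-\zeta_j)$, we get
$$h^{-1}\mu_i(f_i)=\kappa A^{-2}E_i(z)+O(\kappa^2)+o_{\mathbb P}(1), \tag{20}$$
where the $O(\kappa^2)$ bound is deterministic and
$$E_i(z)=(1-e^{-z})\sum_{j<i}a_{ij}e^{-\tau_{ij}z}+e^{-z\operatorname{Var}\zeta_i}\sum_{j\le r}w_je^{-\tau_{r+1,j}z}.$$

For the target, $\pi_*(f_i)=\gamma(f_ie^{-\kappa V})/\gamma(e^{-\kappa V})$. Lemma C.1 gives $\mathbb E|V(x)|^3\le Cm^{-3/2}$. So the denominator tends to $1$ in probability, and the numerator equals $\gamma(f_i)-\kappa\gamma(f_iV)+O_{\mathbb P}(m^{-3/2})$. By (18),
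$$h^{-1}\pi_*(f_i)=\kappa A^{-2}\,\frac{1-e^{-z}}z+o_{\mathbb P}(1). \tag{21}$$

Each $E_i$ is a finite linear combination of exponentials $e^{-az}$ with $a\ge0$. As $z\to\infty$, the product $zE_i(z)$ therefore tends to $0$ or $\pm\infty$, while $1-e^{-z}\to1$. So the analytic function $zE_i(z)-(1-e^{-z})$ is not identically zero.

Fix $z\in(0,1)$ at which none of these $r$ functions vanishes. Then fix $\kappa\le\kappa_0$ so small that the $O(\kappa^2)$ term is less than half of each gap between the leading terms of (20) and (21). With probability tending to one, $|\mu_i(f_i)-\pi_*(f_i)|\ge ch$ for all $i$. For each small $h$, choose such a realization. ∎

## Appendix D. Proof of Proposition 3.4

Fix a smooth, even, compactly supported $\beta\ge0$ with $\beta(t)=2-t^2$ on $[-1,1]$. Put $R=\theta D$, where $\theta$ is a small constant. We choose $\theta$ first, and then $C_0$ so large that in particular $R\ge8$. For $(u,y)\in\mathbb R\times\mathbb R^{d-1}$, define
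$$U(u,y)=\tfrac12u^2+U_0(y)+F(u,y),\qquad F(u,y)=R^2\beta(u/R)\,\chi(y).$$
By (H2), for small $\theta$,
$$0\le F\le CR^2,\qquad|\nabla F|\le CR\le\tfrac12\sqrt d,\qquad|\nabla_yF|\le C\theta^2D.$$
Among the derivatives of $F$ of orders $2$ to $k$, those that involve $y$ are $O(\theta)$. The others are bounded in terms of $\beta$ and $k$ alone. With (H1), this gives $|\nabla U(x)-x|\le\sqrt d$ and $\|\nabla^lU\|\le L_k$, for a constant $L_k$ depending only on $k$.

### D.1 The Target

We follow the perturbation method of Aida and Shigekawa (1994). The measure $\mu=N(0,1)\otimes\pi_0$ is $\frac12$-strongly log-concave, so $\operatorname{Ent}_\mu(\phi^2)\le4\mu(|\nabla\phi|^2)$. We have $\pi=e^{-F}\mu/Z$ with $Z\le1$. Hence $\|\pi-\mu\|_{\rm TV}\le\mu(F\ne0)\le Ce^{-cD^2}$, which proves conclusion 1.

Both $F$ and $\nabla F$ vanish where $\chi=0$. For small $\theta$ and large $D$, it follows that
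$$\delta:=\log\mu\big(e^{F+4|\nabla F|^2}\big)\le Ce^{C\theta^2D^2-cD^2}\le\tfrac1{10}.$$
Let $\pi(f^2)=1$, $\mathcal E=\pi(|\nabla f|^2)$ and $\phi=fe^{-F/2}/\sqrt Z$. Direct computation, the entropy inequality and the LSI for $\mu$ give, respectively,
$$
\begin{aligned}
\operatorname{Ent}_\pi(f^2)&\le\operatorname{Ent}_\mu(\phi^2)+\mu(F\phi^2),\\
\mu\big((F+4|\nabla F|^2)\phi^2\big)&\le\operatorname{Ent}_\mu(\phi^2)+\delta,\\
\operatorname{Ent}_\mu(\phi^2)&\le8\mathcal E+2\mu(|\nabla F|^2\phi^2).
\end{aligned}
$$
Combining them and using homogeneity, we obtain for every $f$
$$\operatorname{Ent}_\pi(f^2)\le16\,\pi(|\nabla f|^2)+\tfrac1{10}\pi(f^2). \tag{22}$$

If $\pi(f\ne0)\le\frac12$, Jensen's inequality gives $\operatorname{Ent}_\pi(f^2)\ge(\log2)\,\pi(f^2)$. Apply this and (22) to the positive and negative parts of $f$ minus its median. The result is $\operatorname{Var}_\pi f\le27\,\pi(|\nabla f|^2)$. Rothaus' lemma states that
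$$\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\pi\big((f-\pi f)^2\big)+2\operatorname{Var}_\pi f.$$
Together with (22), it gives the LSI with constant $100$. Thus $U\in\mathcal S_d^k$.

### D.2 The Chain

By Appendix C.1, $\pi_h$ exists, is unique and has a density. Since $U$ is even in $u$, so is $\pi_h$.

Let $(u_n,y_n)$ be the chain for $U$. Let $y_n^*$ be the stationary chain for $U_0$, driven by the same noise. By (15) and (H1), corresponding $y$-stages differ by at most $(1+Ch)|y_n-y_n^*|+Ch\theta^2D$. Since $\kappa_0\sum_j|w_j|=\frac12$, we also have
$$|y_{n+1}-y_{n+1}^*|\le(1-h/4)|y_n-y_n^*|+Ch\theta^2D.$$
We use two initializations:

- **(a)** $u_0=R$ and $y_0=y_0^*$.
- **(b)** A stationary law of $(u_n,y_n,y_n^*)$, obtained from (a) by Krylov–Bogolyubov averaging. Under it, $(u_n,y_n)\sim\pi_h$.

In both cases, corresponding $y$-stages stay within $C\theta^2D$ of each other at all times. Fix $\theta$ so small that this is less than the radius in (H3).

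Call a step *regular* if the event in (H3) holds for $y^*$ and the $u$-component of every $\sqrt{2h}\,\zeta_i$ has modulus at most $R/16$. A given step fails to be regular with probability at most $Ce^{-cD^2}$.

Since $|\partial_uU|\le C|u|$, at a regular step the $u$-component of every $\Phi_i$, $i\le r+1$, is within $|u_n|/16+R/12$ of $u_n$. This has two consequences. First, $u_n\ge R/2$ implies $u_{n+1}\ge3R/8$. Second, if $|u_n|\le R/2$, then every stage has $|u|\le R$. There $\partial_uU$ equals $-u$ for $i\in\mathcal I$ and $u$ otherwise. In this second case the step is linear:
$$u_{n+1}=\lambda u_n+\eta_n,\qquad\lambda=1+h\Big(2\sum_{i\in\mathcal I}w_i-1\Big)+O(h^2)\ge1+\frac h4. \tag{23}$$
Here $\eta_n$ is a fixed linear combination of the noises of step $n$. So the $\eta_n$ are i.i.d. centered Gaussians with variance in $[h,3h]$.

Let $\Omega_N$ be the event that the first $N$ steps are regular and
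$$\Big|\sum_{l=j}^{n-1}\lambda^{-(l-j+1)}\eta_l\Big|\le\frac R8\qquad\text{for all }0\le j<n\le N.$$
Each sum has variance at most $3h/(\lambda^2-1)\le6$. Hence $\mathbb P(\Omega_N^c)\le CN^2e^{-c_1D^2}$ for some $c_1>0$. Take $N=\lceil e^{c_1D^2/4}\rceil$.

*Claim: on $\Omega_N$, if $u_j\ge3R/8$, then $u_n\ge R/4$ for $j\le n\le N$. The symmetric statement holds for negative values.*

Suppose the claim holds up to time $n<N$. Let $j'\le n$ be the last time at which $u_{j'}\ge3R/8$. If $u_{j'}>R/2$, then $u_{j'+1}\ge3R/8$, so $j'=n$ and the claim holds at $n+1$. Otherwise $u_{j'},\dots,u_n$ lie in $[R/4,R/2]$. Then (23) gives $u_{n+1}\ge\lambda^{n+1-j'}(3R/8-R/8)\ge R/4$. This proves the claim.

Under (a), the claim gives $\mathbb P(u_N>0)>\frac34$, whereas $\pi_h(u>0)=\frac12$. This initial law is allowed in the definition of $N_{\rm mix}$. Indeed, $R\le\sqrt d$, and $\|y_0^*\|_2\le2\sqrt d$ by (16) and (H1). Moreover $|\bar x|=|\pi(x-\nabla U)|\le\sqrt d$. Since the distance to $\pi_h$ is nonincreasing in time, $N_{\rm mix}>N$. This is conclusion 3.

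Under (b), suppose that $\Omega_N$ holds and $|u_N|<R/4$. By the claim, $|u_j|<3R/8$ for all $j\le N$, so all $N$ steps obey (23). On this event, $u_N$ equals $\lambda^Nu_0$ plus a Gaussian variable that is independent of $u_0$ and has variance at least $Nh$. Therefore
$$\pi_h(|u|<R/4)\le\mathbb P(\Omega_N^c)+\frac R{\sqrt{Nh}}\le e^{-cD^2},$$
where the last step uses $D^2\ge C_0\log(1/h)$.

Finally, truncate $4u/R$ to $[-1,1]$. Under $\pi_h$ this function has variance at least $\frac12$ and Dirichlet energy at most $16R^{-2}e^{-cD^2}$. This gives the bound on the Poincaré constant and completes conclusion 2. ∎

## Appendix E. Proofs of Theorems 2.2–2.4 and Corollary 2.5

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$.

*Proof of Theorem 2.2.* Take $m,\kappa,V,f_i$ and the gap $ch$ from Proposition 3.3. Split $y\in\mathbb R^{d-1}$ into $K=\lfloor(d-1)/m\rfloor\asymp dh$ blocks $y^{(b)}\in\mathbb R^m$ and a remainder. Define
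$$F_0(y)=\kappa\sum_{b\le K}V(y^{(b)}),\qquad S_i(y)=K^{-1/2}\sum_{b\le K}\big(f_i(y^{(b)})-\pi_*(f_i)\big).$$
Put $S=(S_1,\dots,S_r)$, $D=ch\sqrt K/3$ and $\chi=\psi(|S|/D)$. Then $D^2\asymp dh^3$.

The derivatives of $F_0$ and $S_i$ of order at least two are block diagonal. This gives (H1). It also gives $|\nabla S_i|\le2$ and $\|\nabla^lS_i\|\le2K^{-1/2}\le C/D$ for $2\le l\le k$. The derivative bounds in (H2) follow by the chain rule. Under $\pi_0$, each $S_i$ is a normalized sum of independent, bounded, centered variables. Hoeffding's inequality gives $\pi_0(\chi\ne0)\le Ce^{-cD^2}$.

The chain for $U_0$ acts independently on the blocks. At stationarity, the blocks of $\Phi_i$ are therefore independent with law $\mu_i$, and $|\mathbb ES_i(\Phi_i)|\ge3D$. By Hoeffding's inequality, $|S(\Phi_i)|\ge2D$ for all $i\le r$, except with probability $Ce^{-cD^2}$. Since $S$ is $C$-Lipschitz, (H3) holds with $\mathcal I=\{1,\dots,r\}$. Proposition 3.4 completes the proof. ∎

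*Proof of Theorem 2.3.* We use the weighted coupling argument of Hairer and Mattingly (2011). Put $\mathcal V(x)=|x-\bar x|/\sqrt d$. The LSI implies $\pi(\mathcal V^2)\le\rho$. By Proposition 3.1 there is $n_0\le Ch^{-1}\log(2d)$ such that
$$\mathcal W_2(\delta_xQ^n,\pi)\le\tfrac14\mathcal V(x)+C(1+d^{1/2}h^{3/2})\qquad(n\ge n_0). \tag{24}$$
Let $\mathsf P=Q^{n_0+\ell}$. Then $\mathsf P\mathcal V\le\mathcal V/4+K$ for a constant $K\ge1$.

Write $v=\mathcal V(x)+\mathcal V(y)$. If $v\le8K$, then (24) and Proposition 3.2 give $\mathrm{KL}(\delta_x\mathsf P\,|\,\delta_y\mathsf P)\le C(1+dh^3)$. The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, then gives
$$\|\delta_x\mathsf P-\delta_y\mathsf P\|_{\rm TV}\le1-\alpha,\qquad\alpha=\tfrac12e^{-C(1+dh^3)}.$$
Put $b=\alpha/(4K)$, and consider the cost $\mathbf 1_{x\ne y}(1+bv)$. For $x\neq y$, its expectation after one maximally coupled step of $\mathsf P$ is at most
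$$1-\tfrac\alpha2+\tfrac{bv}4\quad\text{if }v\le8K,\qquad\qquad1+\tfrac{bv}2\quad\text{if }v>8K.$$
Both are at most $(1-\alpha/2)(1+bv)$. In the second case this uses $bv\ge2\alpha$ and $\alpha\le\frac12$. Hence
$$\|\delta_x\mathsf P^j-\delta_y\mathsf P^j\|_{\rm TV}\le(1-\alpha/2)^j\big(1+\mathcal V(x)+\mathcal V(y)\big). \tag{25}$$

The kernel $Q$ is Feller, so (24) yields an invariant law with $\pi_h(\mathcal V)\le C$. By (25) it is unique. The initial laws in the definition of $N_{\rm mix}$ satisfy $\nu(\mathcal V)\le4$. Integrating (25) against $\nu\otimes\pi_h$ gives $N_{\rm mix}\le C(n_0+\ell)/\alpha$, which is the claim. ∎

*Proof of Theorem 2.4.* Take $F_0=0$. Put $c_i=\sum_ja_{ij}$ and $\delta_i=\operatorname{Var}\zeta_i-c_i$. With $\Phi_1=Y_n$, the three schemes have the following coefficients.

| Scheme | $(w_i)$ | $(c_i)$ | $(\operatorname{Var}\zeta_i)$ |
|---|---|---|---|
| First RKLMC-3G | $(\frac14,\frac14,\frac12)$ | $(0,0,1)$ | $(0,\frac43,\frac13)$ |
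| Second RKLMC-3G | $(0,\frac23,\frac13)$ | $(0,\frac12,\frac12)$ | $(0,\frac1{12},\frac43)$ |
| SRK-LD | $(0,\frac12,\frac12)$ | $(0,0,1)$ | $(0,\frac12+\frac1{\sqrt6},\frac12-\frac1{\sqrt6})$ |

In each case $\delta_1=0$, $\delta_2\delta_3\ne0$ and $w_2+w_3\ge\frac34$. Each scheme also satisfies the order conditions
$$\sum_jw_jc_j=\sum_jw_j\operatorname{Cov}(\zeta_j,\zeta_4)=\tfrac12.$$
In (15), these make both $\sigma^2$ and $1-p^2$ equal to $2h-2h^2+O(h^3)$. So $\gamma_h$ has variance $1+O(h^2)$. At stationarity, $\Phi_i$ is then centered Gaussian with variance $1+2\delta_ih+O(h^2)$.

Put
$$S(y)=|y|-\sqrt{d-1},\qquad D=\tfrac14\min\{|\delta_2|,|\delta_3|\}\,h\sqrt{d-1},\qquad\chi=\psi(|S|/D).$$
Where $\chi$ is not locally constant, $|y|\ge\sqrt d/2$, so $\|\nabla^lS\|\le C/\sqrt d$ for $2\le l\le k$. Together with Gaussian concentration of the norm, this gives (H2).

Moreover, $S(\Phi_i)$ has $O(1)$ sub-Gaussian fluctuations around $(\delta_ih+O(h^2))\sqrt{d-1}$. Except with probability $Ce^{-cD^2}$, we therefore have $|S(\Phi_1)|\le D/4$ and $|S(\Phi_2)|,|S(\Phi_3)|\ge2D$. So (H3) holds with $\mathcal I=\{2,3\}$. Apply Proposition 3.4 with $D^2\asymp dh^2$. ∎

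*Proof of Corollary 2.5.* The upper bound is Theorem 2.3. For the lower bound, first take $U=|x|^2/2$ and start at $(4\sqrt d,0,\dots,0)$. For small $h$, the first coordinate of $Y_n$ is Gaussian with mean at least $4\sqrt d\,e^{-2nh}$ and variance at most $2$. While this mean is at least $1$, the coordinate is positive with probability greater than $\frac34$. Hence $N_{\rm mix}\ge ch^{-1}\log(2d)$.

This proves the lower bound when $dh^3<C\log(1/h)$. In the remaining case, take the larger of this bound and that of Theorem 2.2. ∎
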